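# Reliable Storage of Entanglement: Classical Communication Does Not Raise the Long-Term Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum networks must keep entanglement in noisy memories at separate sites. The sites can correct errors locally, and they can also purify using two-way classical communication, which can beat the quantum capacity over a single step of noise. We prove that this advantage disappears in long-term storage. For every finite-dimensional memoryless noise channel, with ideal refresh operations and no fresh entanglement, the number of ebits per cell that can be kept for arbitrarily many cycles equals the unassisted quantum capacity. The converse allows all separable operations and a perfect memory at the other site. It is exponentially strong after a number of cycles independent of the memory size. It combines the recent strong converse for quantum capacity with a new one-shot inequality: after $L$ cycles in a memory of dimension $d$, the fidelity with a maximally entangled state of rank $K$ is at most $(dK)^{6/\sqrt L}$ times the best unassisted fidelity over one cycle. In the same model, we obtain the optimal storage rate of every multipartite entangled pure state, and show that the lifetime of one ebit is either exponential or at most quadratic in the number of cells. Finally, for qubit erasure noise with probability at most $1/2$, we find the exact rate under local operations and classical communication for every number of cycles.

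## I. Introduction

The theory of reliable storage with noisy components goes back to von Neumann [1] and Taylor [2]. Nayak, Chitambar, and Varshney [3] developed a quantum version in which a memory alternates between waiting and being refreshed. By isolating one layer of noise $\mathcal N$, they bounded its storage rate by the quantum capacity $\mathcal Q(\mathcal N)$.

Their reason for storing qubits is that the memory can then hold entanglement with other systems. That use offers a resource which is absent from their model: whoever holds the other system can take part in the refresh, through local operations and classical communication (LOCC). Over one layer of noise, this resource is powerful. It raises the capacity of the qubit erasure channel from $\max\{0,1-2p\}$ to $1-p$ [4]. It also allows distillation under depolarizing noise for all $p<1/2$, although $\mathcal Q=0$ already at $p=1/4$ [5]. A single-layer argument therefore gives only the two-way assisted capacity, which is the ceiling used for one storage interval in [6].

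It is natural to ask how much of this advantage can be sustained. Purifying back to perfect ebits in every cycle uses up the stock, but a protocol need not do that. It could maintain a mixed state on which the noise does little harm, and distill only at the end. The distillable entanglement of a mixed state can greatly exceed its coherent information. The Koashi–Imoto theorem [7] describes states that are preserved exactly, but a protocol may lose an amount of information proportional to the memory size in each cycle.

Here we answer the question for every finite-dimensional channel. Let $F_L$ be the best fidelity with a maximally entangled state of rank $K$ after $L$ cycles with separable refresh maps. Let $f$ be the best fidelity over one cycle without any communication, and let $d$ bound the input and output dimensions of the noise. Our main result, Theorem 1, is

$$F_L\le (dK)^{6/\sqrt L}\,f. \tag{1}$$

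Together with the exponential strong converse for $\mathcal Q$, proved recently in [8, 9], this shows that the long-term entanglement storage capacity with ideal refresh is exactly $\mathcal Q(\mathcal N)$ (Theorem 2). Local decoding and re-encoding is thus optimal in rate among all distributed strategies. The same holds for multipartite pure states (Corollary 1). Communication also leaves unchanged the noise threshold for keeping one ebit for a superquadratic time (Corollary 2).

The closest earlier results concern decay over very long times. Fawzi, Müller-Hermes, and Shayeghi [10] limit the lifetime of $n$ qubits under non-unitary noise to $2^{O(n)}$ cycles. Masajada, Philip, and Streltsov [11] study entanglement along chains of channels with intermediate LOCC, as the length grows. Hirche, George, Nuradha, and Wilde [12] bound the entanglement left in noisy memories through squashed entanglement and a contraction coefficient. Decay bounds of this kind do not identify a positive limiting rate, because good codes make the decay per cycle vanish as $n$ grows. The works [13, 14] find the capacities of a fixed channel composed with itself many times, with no joint refresh of the copies in between. To our knowledge, the storage rate with a distributed refresh had not been determined.

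Our proof uses Petz's recovery map and modular operator technique [15]. It is guided by the principle that a small loss of information implies recoverability [16]. We also borrow complex interpolation, as used in [17], and the method of spectral projections on tensor powers, as used for recovery maps in [18].

Sections II and III give the definitions and the system model, and Section IV collects the known results that we use. Section V proves achievability and Section VI proves the converse. Section VII treats a fixed number of cycles, Section VIII compares the bounds numerically, and Section IX concludes.

## II. Reliable Entanglement Memories

All Hilbert spaces are finite-dimensional and logarithms are to base 2. An *operation* is a completely positive, trace non-increasing map, and a *channel* is a trace-preserving operation. We write $\phi_K$ for the projector onto $K^{-1/2}\sum_{i=1}^K|ii\rangle$. Identity factors are often omitted, and $\|\cdot\|$ is the Euclidean or operator norm. The noise is a channel $\mathcal N$ from $A$ to $A'$, and $d=\max\{\dim A,\dim A'\}$.

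**Definition 1.** An operation shared by Alice and Bob is *separable* if it has Kraus operators $X_a\otimes Y_a$, with $X_a$ acting on Alice's side and $Y_a$ on Bob's. Every LOCC channel is separable.

**Definition 2.** An $(L,K)$ *storage protocol* for $\mathcal N$ consists of an arbitrary state $\rho$ on $A\otimes B_0$ and separable channels

$$\mathcal R_t:A'\otimes B_{t-1}\to A\otimes B_t\quad(1\le t<L),\qquad \mathcal R_L:A'\otimes B_{L-1}\to\mathbb C^K\otimes\mathbb C^K .$$

Bob's systems $B_t$ have arbitrary dimension. The fidelity of the protocol is

$$\operatorname{Tr}\big[\phi_K\,(\mathcal R_L\circ\mathcal N\circ\cdots\circ\mathcal R_1\circ\mathcal N)(\rho)\big],$$

and $F_L(\mathcal N,K)$ is its supremum over all protocols. In an *LOCC protocol*, every $\mathcal R_t$ is LOCC.

**Definition 3.** The $L$-cycle capacity $\mathfrak E_L(\mathcal N)$ is the supremum of rates $R$ for which there are $(L,2^{\lfloor nR\rfloor})$ LOCC protocols for $\mathcal N^{\otimes n}$ whose fidelity tends to one as $n\to\infty$. The *entanglement storage capacity* is $\mathfrak E(\mathcal N)=\inf_L\mathfrak E_L(\mathcal N)$.

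The order of limits follows the notion of stability in [3]. The storage time is fixed first, and the memory may then be as large as desired.

**Definition 4.** The *unassisted fidelity* is

$$f(\mathcal N,K)=\max_{\rho,\mathcal D}\operatorname{Tr}\big[\phi_K\,((\mathcal D\circ\mathcal N)\otimes\mathrm{id})(\rho)\big],$$

where $\rho$ is a state on $A\otimes\mathbb C^K$ and $\mathcal D$ is a channel from $A'$ to $\mathbb C^K$.

Product states show that $f\ge1/K$.

## III. System Model

### A. Distributed Memory Model

Alice has $n$ memory cells, each subject to $\mathcal N$ during every wait. All quantum information that she carries from one refresh to the next must be in these cells. During a refresh she has unlimited workspace. Bob's memory is perfect, so it can also hold a classical record for Alice. Definition 2 therefore includes protocols that adapt to all earlier measurement outcomes. The final decoder is part of $\mathcal R_L$ and must be separable, since a joint decoder could simply prepare $\phi_K$.

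Rates are per cell, and the refresh is ideal and free of charge. Making the local components or Bob's memory noisy, or charging for gates and measurements as in [3], can only lower the rate. Our converse bounds hold in those settings too. Our achievability results use the ideal refresh.

### B. Noise Model

The channel $\mathcal N$ is arbitrary and acts independently across cells and cycles. We use two qubit examples. The erasure channel replaces its input by an orthogonal flag with probability $p$. The depolarizing channel applies each nontrivial Pauli operator with probability $p/3$.

## IV. Background on Capacities and Entanglement

Write $H$ for the von Neumann entropy and $I(B\rangle A)=H(A)-H(AB)$ for coherent information. The quantum capacity $\mathcal Q(\mathcal N)$ is the supremum over $n$ of the largest coherent information per use of $\mathcal N^{\otimes n}$ [19].

**Fact 1** ([19, 20]). If $R<\mathcal Q(\mathcal N)$, there is $c>0$ such that, for all large $n$, some encoder $\mathcal E$ and decoder $\mathcal D$ for $\lfloor nR\rfloor$ qubits satisfy $\|\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E-\mathrm{id}\|_\diamond\le2^{-cn}$.

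**Fact 2** ([8, Theorem 1]; see also [9]). If $R>\mathcal Q(\mathcal N)$, there is $c>0$ such that $f(\mathcal N^{\otimes n},2^{\lfloor nR\rfloor})\le2^{-cn}$ for all large $n$.

**Fact 3** ([21]). The squashed entanglement $E_{sq}(A{:}B)=\frac12\inf I(A{:}B|G)$, with the infimum over extensions $\rho_{ABG}$, does not increase under LOCC. It lies between $I(B\rangle A)$ and $\log\dim A$.

**Fact 4** ([22, Lemmas 1 and 3, Theorem 6]). Let $E$ be the environment of $\mathcal N$, and put

$$\mathcal Q_{ss}(\mathcal N)=\tfrac12\sup_{\rho_{ABG}}\big[I(A'{:}B|G)-I(E{:}B|G)\big].$$

Then $\mathcal Q_{ss}(\mathcal N^{\otimes n})=n\mathcal Q_{ss}(\mathcal N)$, and $\mathcal Q_{ss}=\mathcal Q$ for degradable channels.

Coherent information is convex and invariant under local unitaries. Twirling to an isotropic state therefore shows that any state with overlap $F$ with $\phi_K$, $K\ge2$, satisfies

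$$I(B\rangle A)\ge\log K-h_2(F)-(1-F)\log(K^2-1), \tag{2}$$

where $h_2$ is the binary entropy.

Theorem 1 uses none of these facts. It uses the three-lines theorem: a bounded analytic matrix function on the strip $0\le\operatorname{Re}z\le1$ has norm at most the supremum of its norm on the two boundary lines.

## V. Lower Bounds (Achievability)

The basic strategy uses no communication.

**Lemma 1.** If $R<\mathcal Q(\mathcal N)$, there is $c>0$ such that, for all large $n$ and all $L$, Alice alone can keep $\lfloor nR\rfloor$ ebits for $L$ cycles with fidelity at least $1-L2^{-cn}$. Hence $\mathfrak E(\mathcal N)\ge\mathcal Q(\mathcal N)$.

*Proof.* Encode Alice's halves with the code of Fact 1, refresh with $\mathcal E\circ\mathcal D$, and finish with $\mathcal D$. Diamond-norm errors add under composition. ∎

For a fixed number of cycles, communication can do better.

**Lemma 2.** The erasure channel with $p\le1/2$ has $\mathfrak E_L\ge1-2p+2^{1-L}p$.

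*Proof.* In cycle $t$, let a fraction $u_t=2^{1-t}$ of the cells hold uncoded halves of ebits. Let the other cells hold a code of rate $\mathcal Q=1-2p$. The nominal number of ebits per cell is

$$u_t+(1-u_t)(1-2p)=1-2p+2pu_t .$$

After the wait, Alice decodes and tells Bob which uncoded halves were erased. The expected loss is $pu_t$ per cell. This leaves $1-2p+2pu_{t+1}$, the amount required for the next cycle.

To allow for fluctuations, fix $\delta>0$ and load only $(1-\delta)^t$ times the nominal amount into each part in cycle $t$, discarding any surplus. By Fact 1 and the law of large numbers, the fidelity tends to one at output rate $(1-\delta)^{L+1}(1-2p+2pu_{L+1})$. Let $\delta\to0$. ∎

## VI. Upper Bounds (Converse)

We first bound protocols that communicate only after the last wait. We then reduce general protocols to these. Until the end of Section VI C, fix $\mathcal N$ and $K$, and write $f=f(\mathcal N,K)$.

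### A. Communication after the last wait

A message from Alice lets the parties treat her measurement outcomes separately, so we must control postselection. The next lemma shows that after $j$ waits, an outcome of probability $q$ improves the fidelity by a factor of at most $q^{-1/j}$.

**Lemma 3.** Let $\Psi=\mathcal D_j\circ\mathcal N\circ\cdots\circ\mathcal D_1\circ\mathcal N$, where the $\mathcal D_i$ are operations of Alice and $\mathcal D_j$ has output $\mathbb C^K$. With $\Psi^*$ the adjoint map, put $\Omega=(\Psi^*\otimes\mathrm{id})(\phi_K)$ and $\Lambda=\Psi^*(I)$. Then, with the convention $\Lambda^0=I$,

$$\Omega\le f\,\Lambda^{1-1/j}\otimes I. \tag{3}$$

*Proof.* For $j=1$, complete $\mathcal D_1$ to a channel and apply Definition 4.

For the induction we may assume that all the operators $\Lambda$ are invertible. Indeed, this holds after mixing each $\mathcal D_i$ with a small amount of a channel, and (3) passes to the limit.

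Suppose (3) holds for $\Psi$, and let $\Psi_+=\Psi\circ\mathcal D\circ\mathcal N$. Choose $W:A\to A\otimes G$ with $\mathcal D\circ\mathcal N=\operatorname{Tr}_G(W\cdot W^\dagger)$. The operators associated with $\Psi_+$ are $\Omega_+=W^\dagger\Omega W$ and $\Lambda_+=W^\dagger\Lambda W$. Consider the function

$$\Gamma(z)=\Omega^{1/2}\,\Lambda^{[(1+1/j)z-1]/2}\,W\,\Lambda_+^{-z/2},$$

which is bounded and analytic on the strip.

If $\operatorname{Re}z=0$, then $\|\Gamma(z)\|^2=\|W^\dagger X^\dagger\Omega XW\|$, where $X=\Lambda^{-1/2+is}$ for some real $s$. Since $X^\dagger\Lambda X=I$, the map $\Psi(X\mathcal D(\cdot)X^\dagger)$ is an operation from $A'$ to $\mathbb C^K$. The case $j=1$ gives $\|\Gamma(z)\|^2\le f$.

If $\operatorname{Re}z=1$, then for some real $s,s'$,

$$\Gamma(z)=\big[\Omega^{1/2}\Lambda^{-(1-1/j)/2}\big]\,\Lambda^{is}\,\big[\Lambda^{1/2}W\Lambda_+^{-1/2}\big]\,\Lambda_+^{is'} .$$

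The first bracket has norm at most $\sqrt f$ by (3), and the second is an isometry.

The three-lines theorem at $z=j/(j+1)$ now gives

$$\big\|\Omega^{1/2}W\Lambda_+^{-j/(2j+2)}\big\|^2\le f .$$

This is (3) for $\Psi_+$. ∎

**Lemma 4.** Start with any state on $A\otimes B$. Apply $\mathcal N$ a total of $j$ times, with operations of Alice in between, and then apply a separable operation with output $\mathbb C^K\otimes\mathbb C^K$. The overlap of the unnormalized output with $\phi_K$ is at most $d^{1/j}f$.

*Proof.* Let $\rho$ be the initial state. Scale the nonzero Kraus operators $X_a\otimes Y_a$ of the last operation so that $\|X_a\|=1$. Let $\Lambda_a$ be the operator $\Lambda$ of Lemma 3 with $\mathcal D_j=X_a\cdot X_a^\dagger$. Put

$$\rho_a=Y_a\rho Y_a^\dagger,\qquad r_a=\operatorname{Tr}\rho_a,\qquad q_a=\operatorname{Tr}(\Lambda_a\rho_a).$$

Here $q_a$ is the probability of outcome $a$, so $\sum_aq_a\le1$. Tracing $\sum_aX_a^\dagger X_a\otimes Y_a^\dagger Y_a\le I$ over $A'$ gives $\sum_aY_a^\dagger Y_a\le dI$, so $\sum_ar_a\le d$.

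Bob's operator $Y_a$ commutes with everything done on Alice's side. By Lemma 3, Jensen's inequality, and Hölder's inequality, the overlap is therefore at most

$$f\sum_a\operatorname{Tr}(\Lambda_a^{1-1/j}\rho_a)\le f\sum_aq_a^{1-1/j}r_a^{1/j}\le f\,d^{1/j}. \qquad ∎$$

### B. Repeating one cycle

Messages sent during storage may reveal every error syndrome, so their total length is not controlled by $d$. We handle them with a potential that measures how much information remains in Alice's memory. Roughly, it can fall by only a power of $d$ over the whole protocol. In a cycle where it hardly falls, Alice can undo the noise by herself. That cycle can then be repeated $j$ times without communication, and the rest of the protocol becomes the final operation in Lemma 4.

The following lemma makes this precise. Consider contractions between finite-dimensional Hilbert spaces,

$$\mathcal H_1\xrightarrow{V_1}\mathcal H_1'\xrightarrow{S_1}\mathcal H_2\xrightarrow{V_2}\cdots\xrightarrow{V_L}\mathcal H_L'\xrightarrow{S_L}\mathcal H_{L+1},$$

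and positive definite operators $D_t$ on $\mathcal H_t$ and $D_t'$ on $\mathcal H_t'$, for $1\le t\le L$. Define

$$C_t=D_t^{-1/2}V_t^\dagger (D_t')^{1/2}.$$

A *word of type* $t$ is an operator obtained from

$$S_LV_L\cdots S_{t+1}V_{t+1}S_t\,(V_tC_t)^j \tag{4}$$

by inserting unitaries $D_u^{is}$ or $(D_u')^{is}$ at any positions where they act on the appropriate space. Each insertion has its own real $s$.

**Lemma 5.** Suppose that $S_t^\dagger D_{t+1}S_t\le D_t'$ for $t<L$, and that all words of all types have norm at most $\gamma$. For a unit vector $\psi\in\mathcal H_1$, put

$$\xi=S_LV_L\cdots S_1V_1\psi,\qquad F=\|\xi\|^2,\qquad \kappa=\|D_1^{1/2}\psi\|\;\|(D_L')^{-1/2}S_L^\dagger\xi\| .$$

Then $F^{L+4j}\le\kappa^{2j}\gamma^{2L}$.

*Proof.* Assume $F>0$. Let $\nu$ bound the number of distinct eigenvalues of each $D_t$ and $D_t'$. Insert their spectral resolutions into $F=\langle\xi|S_LV_L\cdots S_1V_1|\psi\rangle$ and select a term of largest modulus. This gives eigenvalues $x_t$ of $D_t$ and $y_t$ of $D_t'$, with spectral projectors $\Pi_t$ and $\Pi_t'$, such that

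$$\alpha:=|\langle\xi|S_LM_L\cdots S_1M_1|\psi\rangle|\ge\nu^{-2L}F,\qquad M_t=\Pi_t'V_t\Pi_t. \tag{5}$$

*The total fall of the potential.* The first hypothesis implies $\|\Pi_{t+1}S_t\Pi_t'\|^2\le y_t/x_{t+1}$. Also,

$$\|\Pi_1\psi\|\le x_1^{-1/2}\|D_1^{1/2}\psi\|,\qquad \|\Pi_L'S_L^\dagger\xi\|\le y_L^{1/2}\|(D_L')^{-1/2}S_L^\dagger\xi\| .$$

The product of all these bounds is at least $\alpha$. Hence

$$\prod_{t=1}^L(x_t/y_t)^{1/2}\le\kappa/\alpha. \tag{6}$$

*Repeating cycle $t$.* Put $Z_t=S_LM_L\cdots S_{t+1}M_{t+1}S_t$ for $1\le t\le L$, and $Z_0=Z_1M_1$. Their norms $b_t=\|Z_t\|$ satisfy

$$b_{t-1}\le\|Z_tM_t\|\le b_t\le1,\qquad b_0\ge\alpha/\sqrt F. \tag{7}$$

Let $P_t=M_tM_t^\dagger$. Choose a unit vector $w$ with $\|M_t^\dagger Z_t^\dagger w\|=\|Z_tM_t\|$, and let $v=Z_t^\dagger w$. Then $\langle v|P_t|v\rangle\ge b_{t-1}^2$ and $\|v\|\le b_t$. Jensen's inequality for the spectral measure of $P_t$ gives

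$$\|Z_tP_t^j\|\ge\|P_t^jv\|\ge\frac{\langle v|P_t|v\rangle^j}{\|v\|^{2j-1}}\ge b_t\Big(\frac{b_{t-1}}{b_t}\Big)^{2j}\ge b_0\Big(\frac{b_{t-1}}{b_t}\Big)^{2j}. \tag{8}$$

On the other hand, $M_t^\dagger=(x_t/y_t)^{1/2}\,\Pi_tC_t\Pi_t'$. Thus $Z_tP_t^j$ equals $(x_t/y_t)^{j/2}$ times the product (4) with spectral projectors inserted. The projector onto an eigenvalue $x$ of a positive definite operator $D$ is

$$\lim_{r\to\infty}\frac1{2r}\int_{-r}^{r}x^{-is}D^{is}\,ds .$$

The product with projectors is therefore a limit of averages of words multiplied by phases. It follows that

$$\|Z_tP_t^j\|\le(x_t/y_t)^{j/2}\gamma. \tag{9}$$

Combine (8) and (9), multiply over $t$, and use (6) and $b_L\le1$. We obtain $b_0^{L+2j}\le(\kappa/\alpha)^j\gamma^L$. By (5) and (7),

$$F^{L+4j}\le\nu^{4L(L+3j)}\,\kappa^{2j}\gamma^{2L}. \tag{10}$$

*Removing the prefactor.* Replace every space, operator, and vector by its $N$th tensor power. The first hypothesis still holds. Since $(D^{\otimes N})^{is}=(D^{is})^{\otimes N}$, every new word is the $N$th tensor power of an old word. Thus $F,\kappa,\gamma$ become $F^N,\kappa^N,\gamma^N$, while the number of distinct eigenvalues is at most $(N+1)^\nu$. Apply (10), take $N$th roots, and let $N\to\infty$. ∎

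### C. Non-asymptotic bound

**Theorem 1.** For every finite-dimensional channel $\mathcal N$ and all positive integers $K,L,j$,

$$F_L(\mathcal N,K)^{1+4j/L}\le d^{\,4j/L+1/j}\,f(\mathcal N,K). \tag{11}$$

Consequently, $F_L(\mathcal N,K)\le(dK)^{6/\sqrt L}f(\mathcal N,K)$.

*Proof.* Fix a protocol with fidelity $F$. By linearity we may take its initial state to be a unit vector $\psi$. Let $V=\sum_eN_e\otimes|e\rangle:A\to A'\otimes E$ be a Stinespring isometry of $\mathcal N$. Write the Kraus operators of $\mathcal R_t$ as $X_a\otimes Y_a$, suppressing the index $t$. We construct the data of Lemma 5.

*Step 1: the potential.* A history before wait $t$ is a sequence $m=(a_1,\dots,a_{t-1})$ of Kraus indices. Put

$$W_m=X_{a_{t-1}}V\cdots X_{a_1}V:A\to A\otimes E^{\otimes(t-1)},\qquad Y_m=Y_{a_{t-1}}\cdots Y_{a_1}.$$

Both are identities for the empty history. Omit histories with $W_m=0$. Let $J_m=W_mW_m^\dagger$ and $J_m'=VJ_mV^\dagger$. Fix $\eta>0$, let $\pi_t$ be the maximally mixed state on $E^{\otimes t}$, and define

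$$\begin{aligned}\sigma_m&=\operatorname{Tr}_{E^{\otimes(t-1)}}J_m,&\omega_m&=\operatorname{Tr}_AJ_m+\eta(\operatorname{Tr}J_m)\,\pi_{t-1},\\ \sigma_m'&=\mathcal N(\sigma_m),&\omega_m'&=\operatorname{Tr}_{A'}J_m'+\eta(\operatorname{Tr}J_m)\,\pi_t .\end{aligned}$$

The operators $\omega_m$ and $\omega_m'$ are positive definite. Tracing out the last copy of $E$ from $\omega_m'$ gives $\omega_m$. For $t<L$, the extended histories $ma$ satisfy

$$\sigma_{ma}=X_a\sigma_m'X_a^\dagger,\qquad \sum_aY_a^\dagger Y_a\otimes\omega_{ma}=I\otimes\omega_m'. \tag{12}$$

For the second identity, note that $\omega_{ma}$ is a linear function of $X_a^\dagger X_a$ whose value at $I$ is $\omega_m'$. Apply this function to Alice's factor in $\sum_aX_a^\dagger X_a\otimes Y_a^\dagger Y_a=I$.

Tracing out the environment in (12) and iterating gives, for histories of any fixed length,

$$\sum_m(\operatorname{Tr}J_m)\,\|Y_m\psi\|^2=\dim A. \tag{13}$$

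Now set

$$\mathcal H_t=\bigoplus_m\operatorname{supp}\sigma_m\otimes B_{t-1}\otimes E^{\otimes(t-1)},\qquad D_t=\bigoplus_m\sigma_m^{-1}\otimes I\otimes\omega_m,$$

where $m$ has length $t-1$ and inverses are taken on supports. Define $\mathcal H_t'$ and $D_t'$ in the same way from $\sigma_m'$, $\omega_m'$, and $E^{\otimes t}$.

Let $V_t$ act as $V$ on each summand. For $t<L$, let $S_t$ map $(v_m)_m$ to $((X_a\otimes Y_a)v_m)_{m,a}$. These isometries respect the indicated supports. Define $S_L$ in the same way, followed by the projector $\phi_K$ on each output summand. Then $\|S_LV_L\cdots S_1V_1\psi\|^2=F$.

*Step 2: a refresh does not raise the potential.* The operator $(\sigma_m')^{1/2}X_a^\dagger\sigma_{ma}^{-1}X_a(\sigma_m')^{1/2}$ is a projector. Hence $X_a^\dagger\sigma_{ma}^{-1}X_a\le(\sigma_m')^{-1}$ on $\operatorname{supp}\sigma_m'$. By (12), for $t<L$ the block $m$ of $S_t^\dagger D_{t+1}S_t$ is

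$$\sum_aX_a^\dagger\sigma_{ma}^{-1}X_a\otimes Y_a^\dagger Y_a\otimes\omega_{ma}\le(\sigma_m')^{-1}\otimes I\otimes\omega_m' .$$

Thus $S_t^\dagger D_{t+1}S_t\le D_t'$.

*Step 3: we may take $\gamma^2=d^{1/j}f$.* A word of type $t$ maps distinct summands of $\mathcal H_t'$ into orthogonal subspaces. It therefore suffices to apply it to a unit vector in one summand $m$. There we have $C_t=\sum_eR_e\otimes I\otimes T_e$, with

$$R_e=\sigma_m^{1/2}N_e^\dagger(\sigma_m')^{-1/2},\qquad T_e=\omega_m^{-1/2}(I\otimes\langle e|)(\omega_m')^{1/2}.$$

These satisfy $\sum_eR_e^\dagger R_e=I$ and $\sum_eT_eT_e^\dagger=I$. So $C_t$ is the isometry $\sum_eR_e\otimes|e\rangle$, which dilates a Petz recovery channel on Alice's side, followed by the contraction $\sum_eT_e\otimes\langle e|$. This contraction acts on neither Alice nor Bob, so it can only decrease their joint marginal in the operator order. Each inserted unitary is a product of a unitary on Alice's side and a unitary on the environment.

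After the factor $(V_tC_t)^j$ and its insertions, the marginal on $A'\otimes B_{t-1}$ is therefore bounded above by a state produced by $j$ uses of $\mathcal N$ and operations of Alice alone. Here we extend her operations by zero outside the relevant supports.

Consider the remaining factor $S_LV_L\cdots S_t$ and its insertions. The operators $V_u$ only append new copies of $E$, and the $S_u$ do not act on the environment. On each output summand, the inserted environment unitaries thus combine into one final unitary, which we can delete without changing the norm.

What remains before the projection $\phi_K$ is an isometry. Tracing out its histories and environments gives a separable operation, with product Kraus operators indexed by $(a_t,e_{t+1},a_{t+1},\dots,e_L,a_L)$. Any unitary of Alice after the $j$th use of $\mathcal N$ can be absorbed into this operation. Lemma 4 now bounds the squared norm of the output vector by $d^{1/j}f$.

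*Step 4: $\kappa^2\le(1+\eta)d^4$.* The empty history has $\sigma=I$ and $\omega=(1+\eta)\dim A$. Hence $\|D_1^{1/2}\psi\|^2\le(1+\eta)d$.

For $m$ of length $L-1$, put $\psi_m=(VW_m\otimes Y_m)\psi$. The component $m$ of $S_L^\dagger\xi$ is obtained from $\psi_m$ by a contraction on Alice's and Bob's systems, which commutes with $\omega_m'$. Since $\|\sigma_m'\|\le\operatorname{Tr}J_m$,

$$\|(D_L')^{-1/2}S_L^\dagger\xi\|^2\le\sum_m(\operatorname{Tr}J_m)\,\langle\psi_m|(\omega_m')^{-1}|\psi_m\rangle. \tag{14}$$

The marginal of $Y_m\psi$ on $A$ is at most $\|Y_m\psi\|^2I$. The environment marginal of $\psi_m$ is therefore at most $\|Y_m\psi\|^2\operatorname{Tr}_{A'}J_m'$. The operator $\operatorname{Tr}_{A'}J_m'$ is at most $\omega_m'$, and its rank is at most $\dim A\cdot\dim A'\le d^2$. Thus

$$\langle\psi_m|(\omega_m')^{-1}|\psi_m\rangle\le d^2\|Y_m\psi\|^2 .$$

By (13), the right side of (14) is at most $d^3$, which proves the bound on $\kappa$.

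*Step 5: conclusion.* Lemma 5 with $\eta\to0$ gives $F^{L+4j}\le d^{4j}(d^{1/j}f)^L$, which is (11).

If $F\le1/K$, then $F\le f$ and the second claim holds. Otherwise, (11) gives $F\le(dK)^{4j/L}d^{1/j}f$. Take $j=\lceil\sqrt L/2\rceil$, which lies between $\sqrt L/2$ and $\sqrt L$. ∎

**Remark 1.** If $L\gg(\log dK)^2$, the prefactor in (1) tends to one. In that regime, every finite-blocklength upper bound on the unassisted fidelity $f$ also holds for distributed storage, up to a factor $1+o(1)$.

### D. Asymptotic bounds

**Theorem 2.** For every finite-dimensional channel $\mathcal N$,

$$\mathfrak E(\mathcal N)=\mathcal Q(\mathcal N).$$

Moreover, for every $R>\mathcal Q(\mathcal N)$ there are $c'>0$, $L_0$, and $n_0$ such that

$$F_L(\mathcal N^{\otimes n},2^{\lfloor nR\rfloor})\le2^{-c'n}\qquad\text{for all }L\ge L_0,\ n\ge n_0 .$$

In particular, allowing all separable refresh maps does not change the capacity.

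*Proof.* Theorem 1 and Fact 2 give, for all large $n$ and every $L$,

$$F_L(\mathcal N^{\otimes n},2^{\lfloor nR\rfloor})\le2^{\,n[6(\log d+R)/\sqrt L-c]} .$$

Take $c'=c/2$ and $L_0=\lceil144(\log d+R)^2/c^2\rceil$. This proves the converse, and Lemma 1 gives achievability. ∎

**Remark 2.** The converse tolerates heralding and a small supply of fresh entanglement. For an LOCC protocol that may declare failure, it bounds the success probability times the conditional fidelity. Next, suppose that $s$ fresh ebits arrive at each refresh. The separable state $\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$ is at least $\frac12\phi_2$. Substituting it for the fresh ebits in the last $L_0$ cycles bounds the fidelity by $2^{sL_0-c'n}$. A supply of $o(n)$ ebits per cycle therefore leaves the capacity unchanged.

The bipartite result also settles the problem for networks. Suppose that each of finitely many sites has $n$ cells, with noise $\mathcal N_i$ at site $i$. The initial state is arbitrary, and the refresh maps are ideal LOCC channels among all the sites.

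**Corollary 1.** Let $\varphi$ be an entangled pure state of the sites, with marginals $\varphi_i$. The supremum of rates $R$ such that, for every $L$, the state $\varphi^{\otimes\lfloor nR\rfloor}$ can be delivered after $L$ cycles with fidelity tending to one is

$$\min_{i:\,H(\varphi_i)>0}\frac{\mathcal Q(\mathcal N_i)}{H(\varphi_i)} .$$

*Proof.* Below this rate, each site compresses its share to its typical subspace [23] and protects it as in Lemma 1. A site with a pure marginal prepares its share at the end.

For the converse, fix $i$. Merge all other sites into Bob and absorb their noise into the refresh maps. Append entanglement concentration [24] to the last refresh. The resulting LOCC protocols deliver ebits at any rate below $RH(\varphi_i)$, for every $L$. Theorem 2 gives $RH(\varphi_i)\le\mathcal Q(\mathcal N_i)$. ∎

For Bell pairs and GHZ states this rate is $\min_i\mathcal Q(\mathcal N_i)$. Theorem 1 is also informative when all $n$ cells are devoted to one ebit.

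**Corollary 2.** Consider keeping one ebit in $n$ cells with fidelity at least $0.9$. If $\mathcal Q(\mathcal N)>0$, this is possible for $2^{\Omega(n)}$ cycles without communication. If $\mathcal Q(\mathcal N)=0$, every separable protocol that achieves it has

$$L\le2000\,(1+n\log d)^2 .$$

*Proof.* The first statement follows from Lemma 1. For $K=2$, the right side of (2) is positive when $F\ge0.82$. By data processing and convexity, $f(\mathcal N^{\otimes n},2)\ge0.82$ would give $\mathcal N^{\otimes n}$ positive coherent information. So if $\mathcal Q(\mathcal N)=0$, Theorem 1 yields $0.9\le0.82\,(2d^n)^{6/\sqrt L}$. Rearrange, using $(6/\log(0.9/0.82))^2<2000$. ∎

## VII. Considering a Fixed Number of Cycles

The authors of [3] suggest strong data processing inequalities as a way to use many layers of noise in a converse. For LOCC protocols there is a simple one: each wait at least halves the squashed entanglement in excess of $\mathcal Q_{ss}$. As in [25], we use the channel's environment to extend the squashing system.

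**Theorem 3.** For every finite-dimensional channel $\mathcal N$ and every state on $A\otimes B$,

$$E_{sq}(A'{:}B)\le\tfrac12\big[E_{sq}(A{:}B)+\mathcal Q_{ss}(\mathcal N)\big]. \tag{15}$$

Consequently,

$$\mathfrak E_L(\mathcal N)\le\mathcal Q_{ss}(\mathcal N)+2^{-L}\big[\log\dim A-\mathcal Q_{ss}(\mathcal N)\big]. \tag{16}$$

*Proof.* Let $G$ extend the input state. Both $G$ and $GE$ extend the output state. By the chain rule,

$$\begin{aligned}4E_{sq}(A'{:}B)&\le I(A'{:}B|G)+I(A'{:}B|GE)\\&=I(A'{:}B|G)-I(E{:}B|G)+I(A{:}B|G)\\&\le2\mathcal Q_{ss}(\mathcal N)+I(A{:}B|G).\end{aligned}$$

The infimum over $G$ gives (15).

Now apply (15) to $\mathcal N^{\otimes n}$ in each cycle of an LOCC protocol. By Facts 3 and 4, the final squashed entanglement is at most $n$ times the right side of (16). By Fact 3 and (2), it is at least $(2F-1)\log K-1$, where $F$ is the fidelity. Divide by $n$ and let $n\to\infty$, $F\to1$. ∎

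**Corollary 3.** For a degradable channel, $0\le\mathfrak E_L-\mathcal Q\le2^{-L}\log\dim A$. For the qubit erasure channel with $p\le1/2$ and every $L\ge1$,

$$\mathfrak E_L=1-2p+2^{1-L}p .$$

*Proof.* The first statement follows from Lemma 1, Fact 4, and (16). The erasure channel with $p\le1/2$ is degradable and has $\mathcal Q=1-2p$, so (16) matches Lemma 2. ∎

**Remark 3.** Theorem 3 cannot replace Theorem 1. It does not cover separable refresh maps, and $\mathcal Q_{ss}$ can be positive when $\mathcal Q=0$ [26].

## VIII. Numerical Comparison between Upper and Lower Bounds

The table lists $\mathfrak E_L$ for erasure noise, where our bounds coincide. The column $L=1$ is the two-way capacity, the best bound available from one layer of noise. The last column is the rate of local error correction.

| $p$ | $L=1$ | $L=2$ | $L=5$ | $L=10$ | $L\to\infty$ |
|---|---|---|---|---|---|
| 0.10 | 0.9000 | 0.8500 | 0.8063 | 0.8002 | 0.8 |
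| 0.25 | 0.7500 | 0.6250 | 0.5156 | 0.5005 | 0.5 |
| 0.50 | 0.5000 | 0.2500 | 0.0313 | 0.0010 | 0 |

For depolarizing noise with $1/4\le p<1/2$, purification has a positive yield $r$ [5], and repeating it gives $\mathfrak E_L\ge r^L$. The channel is antidegradable in this range, so $\mathcal Q_{ss}=0$ [22]. Hence $r^L\le\mathfrak E_L\le2^{-L}$.

## IX. Conclusion

We have shown that, under finite-dimensional memoryless noise and with an ideal refresh, the long-term capacity for storing entanglement between separate sites is the unassisted quantum capacity. Two-way communication, heralding, and separable operations cannot raise it.

Several questions remain. We do not know whether the exponent $1/\sqrt L$ in (1) is optimal, or whether $\mathfrak E_L$ converges exponentially for every channel. Our converse applies when gates are noisy and counted, but it does not determine the complexity-normalized capacity of [3]. Finally, one may ask whether the private capacity plays the same role for a secret key that is kept in a leaking memory and refreshed by public discussion.
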